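# Uncertainty sets of maximum guaranteed return for portfolio optimization with Gaussian estimation errors

Claude

*Autonomous unpublished manuscript*

Robust portfolio optimization requires an uncertainty set for the expected asset returns. We ask which set is best, and how good it is, in the variance-constrained Markowitz model with normal estimation errors of known covariance. A set is judged by its *guaranteed return*: the actual return of its portfolio, averaged over sample sizes up to the given one. For every closed convex feasible region, including the long-only one, and every light-tailed prior, we show that the best guaranteed return equals the cost of optimally transporting the distribution of the estimates to that of the errors.

When short sales are allowed, robust optimization competes with every portfolio rule that ignores a common shift of the returns. Given a constant factor more data, one convex set guarantees any prescribed fraction (below one) of the rule's gain over the minimum variance portfolio, less a term of the order of one standard error. This holds for all expected returns at once, with constants independent of the number $n$ of assets. In the same model, using only ellipsoids centered at the estimate costs a factor $\Theta(n/\log n)$ in data in the worst case.

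*Key words*: portfolio optimization; robust optimization; uncertainty set; bilevel programming; optimal transport

## 1. Introduction

An investor divides her wealth among $n$ assets whose returns have mean $\mu$ and positive definite covariance matrix $\Sigma$. The model of Markowitz (1952) is

$$h(\mu):=\max\{\mu^{\mathsf T}x: x\in\mathcal X\},\tag{1}$$

where $\mathcal X$ is a nonempty closed convex subset of

$$\mathcal X_{\rm s}:=\{x\in\mathbb R^n:\mathbf 1^{\mathsf T}x=1,\ x^{\mathsf T}\Sigma x\le v\}.$$

The two main cases are the long-only model $\mathcal X=\mathcal X_{\rm s}\cap\mathbb R^n_+$ and the model with short sales $\mathcal X=\mathcal X_{\rm s}$.

Throughout, $\Sigma$ is known and the investor observes the sample mean

$$\hat\mu=\mu+\zeta/\sqrt N,\qquad \zeta\sim\mathrm{Normal}(0,\Sigma).$$

The sample size $N$ may be any positive real number. The robust approach (Ben-Tal and Nemirovski 1999) fixes a set $U$ of possible values of $\zeta$ and solves

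$$\max_{x\in\mathcal X}\ \inf_{u\in U}\ (\hat\mu-u/\sqrt N)^{\mathsf T}x.\tag{2}$$

For the ellipsoid $U=\{u:u^{\mathsf T}\Xi^{-1}u\le1\}$, the objective is $\hat\mu^{\mathsf T}x-\sqrt{x^{\mathsf T}\Xi x/N}$. The radius is absorbed into the estimation-error matrix $\Xi$.

There is little agreement on how to choose $U$. Stubbs and Vance (2005) favor diagonal matrices, while Scherer (2007) doubts that robust optimization adds anything to Bayesian shrinkage. Cornuéjols, Elçi and Köppe ask whether anything is lost by using diagonal matrices. They prove that such matrices can make the loss in expected return arbitrarily small, and they model the search for the best matrix as a nonconvex bilevel program. However, their matrices are built from the true optimal portfolio, and their program takes $\mu$ as input. This leaves open what (2) can achieve when $U$ must be chosen without knowing $\mu$.

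**Our contribution.** We measure a set by its guaranteed return, which is its actual return averaged over sample sizes up to $N$. This is a lower bound on the actual return at $N$. Up to $O(\sqrt{v/N})$, it is also the return that (2) can certify at a fixed confidence level. We prove three main results.

First, we solve the bilevel problem for this criterion over all convex sets, for every $\mathcal X$ and every light-tailed prior on $\mu$ (Theorem 1). Its value is that of a transportation problem whose cost function is $h$. As a consequence, the lower bound on the true optimal return given by any confidence set of fixed shape, convex or not, is attained on average by a robust portfolio, up to $0.4\sqrt{v/N}$ (Theorem 2).

Second, with short sales, we compare robust optimization with all rules that ignore a common shift of the returns (Theorems 3 and 4). For example, suppose that such a rule uses $N_0$ observations. Then there is one convex set that, with $8N_0$ observations and for every $\mu$, guarantees half of the rule's gain over the minimum variance portfolio, less $1.2\sqrt{v/N_0}$. For a given prior, a sublevel set of a Bayes factor does this on average.

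Third, with short sales, we determine the worst-case price of using an estimation-error matrix (Theorem 5). A factor of order $n/\log n$ in data is always enough, and it is sometimes necessary for every matrix, diagonal or not.

**Earlier work.** Bertsimas et al. (2018) build uncertainty sets from hypothesis tests. Gupta (2019), Lam (2019) and Van Parys et al. (2021) identify sets that are least conservative, or nearly so, under a prescribed statistical guarantee as the sample size grows. Ohnemus et al. (2025) train parametric ambiguity sets from data. Our results hold for finite samples, and Theorem 4 compares with rules that need not offer any guarantee. In regression, Celentano and Montanari (2022) and Tan et al. (2026) show that convex penalties can fall short of Bayesian methods at equal sample size.

The heart of Theorem 1 is that an optimal dual function of the transportation problem can be taken convex. For quadratic cost, the analogous statement is the contraction theorem of Caffarelli (2000), in the form identified by Gozlan and Juillet (2020). We adapt the entropic proof of Fathi et al. (2020) to the nonsmooth, asymmetric cost $h$. Other borrowed ideas are credited where they are used.

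Section 2 defines the guaranteed return and Section 3 maximizes it. Section 4 treats nonconvex confidence sets, Section 5 arbitrary rules, and Section 6 ellipsoids. Section 7 lists what remains open. The propositions are proved in the E-Companion.

## 2. True, actual, and guaranteed returns

An *uncertainty set* is a nonempty closed convex set $U\subseteq\mathbb R^n$ whose value function

$$V_U(y):=\max_{x\in\mathcal X}\inf_{u\in U}(y-u)^{\mathsf T}x\tag{3}$$

is finite. The optimal value of (2) is $V_U(\sqrt N\hat\mu)/\sqrt N$. Let $\hat x^R$ be an optimal portfolio. Following Broadie (1993), we call $h(\mu)$ the *true* return and

$$A_U(\mu,N):=\mathbb E[\mu^{\mathsf T}\hat x^R]$$

the *actual* return.

Call a function $V:\mathbb R^n\to\mathbb R$ *stable* if

$$V(y)-V(z)\le h(y-z)\quad\text{for all }y,z.$$

A stable function satisfies $V(y+c\mathbf 1)=V(y)+c$. It is $\sqrt v$-Lipschitz for the norm $\|y\|_*:=\sqrt{y^{\mathsf T}\Sigma^{-1}y}$. We write $|\cdot|$ for the Euclidean norm. The next statement is a form of the duality between convex risk measures and acceptance sets (Föllmer and Schied 2002).

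**Proposition 1.** *The functions $V_U$ are exactly the convex stable functions. If $V$ is convex and stable, then $U=\{u:V(u)\le0\}$ satisfies $V_U=V$. Every maximizer in (3) is a subgradient of $V_U$ at $y$, so $\hat x^R$ is almost surely unique.*

For stable $V$, define

$$G_V(\mu,N):=\frac{\mathbb E\,V(\sqrt N\mu+\zeta)-\mathbb E\,V(\zeta)}{\sqrt N}.\tag{4}$$

The *guaranteed return* of $U$ is $G_U:=G_{V_U}$. It is the mean optimal value of (2), minus the mean value that (2) reports when all expected returns are zero.

We use two standard facts about a standard normal vector $Z$ (see Ledoux 2001).

- **(G1)** If $F$ is 1-Lipschitz, then $\mathbb E\,e^{t(F(Z)-\mathbb EF(Z))}\le e^{t^2/2}$ for all real $t$. Hence $\operatorname{Var}F(Z)\le1$, and each tail of $F(Z)-\mathbb EF(Z)$ beyond $t>0$ has probability at most $e^{-t^2/2}$.
- **(G2)** If $\mathbb P(Z\in S)\ge1/2$, then $\mathbb E\operatorname{dist}(Z,S)\le1/\sqrt{2\pi}<0.4$. This follows by integrating the Gaussian isoperimetric inequality.

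**Proposition 2.** *Let $U$ be an uncertainty set.*

1. *Both $A_U$ and $G_U$ are nondecreasing in $N$, and*
$$G_U(\mu,N)=\int_0^1A_U(\mu,\rho^2N)\,d\rho\le A_U(\mu,N).$$
2. *Let $0<\alpha<1/2$ and $\beta=\sqrt{2v\log(1/\alpha)}$. The set $U'=\{u:V_U(u)\le\mathbb EV_U(\zeta)+\beta\}$ almost surely gives the same portfolio as $U$, and it contains $\zeta$ with probability at least $1-\alpha$. With probability at least $1-2\alpha$,*
$$\mu^{\mathsf T}\hat x^R\ \ge\ V_{U'}(\sqrt N\hat\mu)/\sqrt N\ \ge\ G_U(\mu,N)-2\beta/\sqrt N.$$
3. *If $\mathbb P(\zeta\in U)\ge1/2$, the mean optimal value of (2) is at most $G_U(\mu,N)+0.4\sqrt{v/N}$.*

The identity in part 1 is the envelope theorem. Related area identities for least squares appear in Pathak and Zhivotovskiy (2026) and Zadik (2026), and Gupta et al. (2024) use the envelope theorem to debias in-sample performance. By parts 1 and 2, each of our lower bounds on $G_U$ also bounds the actual return at sample size $N$, both in expectation and with high probability.

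## 3. Finding the best uncertainty set

### 3.1. The bilevel program and a transportation problem

A *prior* is a probability distribution $\nu$ for $\mu$ with $\int e^{c|\mu|}d\nu<\infty$ for all $c$. Normal distributions and distributions with bounded support qualify. We consider the problem

$$\max_U\ \int G_U(\mu,N)\,\nu(d\mu).\tag{5}$$

By Proposition 2, this is a bilevel program. The upper level minimizes the average loss $h(\mu)-\mu^{\mathsf T}\hat x^R$, and the lower level is (2). It differs from the program of Cornuéjols, Elçi and Köppe in three ways: $\mu$ is random, the loss is averaged over sample sizes, and all convex sets are allowed.

Let $Q$ be the distribution of $\hat\mu$ when $\mu\sim\nu$ is independent of $\zeta$. A *coupling* is any random pair $(\hat\mu,\hat\zeta)$ with $\hat\mu\sim Q$ and $\hat\zeta\sim\mathrm{Normal}(0,\Sigma/N)$. Each coupling is a possible explanation of the estimates, in which the true expected returns are $\hat\mu-\hat\zeta$. These need not have distribution $\nu$ or be independent of the error. Define

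$$W:=\min_{\text{couplings}}\ \mathbb E\,h(\hat\mu-\hat\zeta).\tag{6}$$

The minimum exists because the set of couplings is weakly compact and $h$ is Lipschitz.

**Theorem 1.** *For every $\mathcal X$, every prior $\nu$ and every $N$, there is an uncertainty set $U^*$ with the following properties.*

1. *For every stable function $V$,*
$$\int G_V(\mu,N)\,d\nu\ \le\ W\ =\ \int G_{U^*}(\mu,N)\,d\nu.$$
*In particular, $U^*$ solves (5).*
2. *Under every coupling, the robust portfolio of $U^*$ satisfies $\mathbb E[(\hat\mu-\hat\zeta)^{\mathsf T}\hat x^R]\ge W$. Under an optimal coupling, no choice of a portfolio in $\mathcal X$ earns more than $W$ on average, even if it is made with knowledge of $\hat\zeta$.*

Part 2 involves no averaging over sample sizes. For an investor who knows only the distribution of the estimates and that of the errors, the robust portfolio is exactly maximin among all rules.

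*Proof.* Let $p$ be the density of $\sqrt N\hat\mu$ and $\varphi$ the density of $\zeta$. If $V$ is stable and $(y,z)$ has marginals $p$ and $\varphi$, then

$$\sqrt N\int G_V\,d\nu=\int V\,(p-\varphi)=\mathbb E[V(y)-V(z)]\le\mathbb E\,h(y-z).$$

Since $h$ is positively homogeneous, this gives the inequality in part 1.

Let $\mathcal C$ be the set of convex stable functions, and let $\mathcal C_0=\{V\in\mathcal C:V(0)=0\}$. By the Arzelà–Ascoli theorem, $\mathcal C_0$ is compact for locally uniform convergence. Its members satisfy $|V(y)|\le\sqrt v\|y\|_*$, so $\int V(p-\varphi)$ attains a maximum $M$ on $\mathcal C_0$. We show that $M\ge\sqrt NW$.

Fix $\epsilon>0$. For $V\in\mathcal C$, define

$$V^\sharp(z)=\epsilon\log\int e^{(V(y)-h(y-z))/\epsilon}\,p(y)\,dy,$$

$$V^+(y)=-\epsilon\log\int e^{-(V^\sharp(z)+h(y-z))/\epsilon}\,\varphi(z)\,dz.$$

Both functions are finite because $p$ and $\varphi$ have exponential moments of all orders. Both are stable because $h$ is subadditive.

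*Step 1: $V^+$ is convex.* We have

$$p(y)\,e^{\|y\|_*^2/2}=\text{const}\cdot\int\exp\big(\sqrt N\mu^{\mathsf T}\Sigma^{-1}y-N\|\mu\|_*^2/2\big)\,d\nu.$$

Mixtures of log-convex functions are log-convex by Hölder's inequality. Hence $\log p(y)+\|y\|_*^2/2$ is convex. Substituting $y=z+w$ in the definition of $V^\sharp$ gives

$$\frac{V^\sharp(z)}\epsilon+\frac{\|z\|_*^2}2=\log\int\exp\Big(\frac{V(z+w)}\epsilon+\log p(z+w)+\frac{\|z\|_*^2}2\Big)\,e^{-h(w)/\epsilon}\,dw.$$

For fixed $w$, the expression in parentheses is convex in $z$, since $\|z\|_*^2-\|z+w\|_*^2$ is affine in $z$. So the left side is convex, which means that $e^{-V^\sharp/\epsilon}\varphi$ is log-concave.

The integrand that defines $V^+$ is therefore jointly log-concave in $(y,z)$. By the theorem of Prékopa (1973), integrating a log-concave function over some of its variables yields a log-concave function. Thus $V^+\in\mathcal C$.

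*Step 2: construction of a coupling.* Let

$$J(V)=\int Vp-\int V^\sharp\varphi.$$

Adding a constant to $V$ does not change $J$, and $J$ is continuous on $\mathcal C_0$ by dominated convergence. So $J$ has a maximizer over $\mathcal C$, and we may choose one, $V$, in $\mathcal C_0$. Put

$$q(y,z)=e^{(V(y)-V^\sharp(z)-h(y-z))/\epsilon}\,p(y)\varphi(z).$$

This is a probability density with second marginal $\varphi$ and first marginal $q_1=e^{(V-V^+)/\epsilon}p$.

By Fubini's theorem and the definition of $V^+$,

$$\int e^{((V^+)^\sharp-V^\sharp)/\epsilon}\varphi=\iint e^{(V^+(y)-V^\sharp(z)-h(y-z))/\epsilon}p(y)\varphi(z)\,dz\,dy=1.$$

Jensen's inequality then gives $\int(V^+)^\sharp\varphi\le\int V^\sharp\varphi$. Since $V^+\in\mathcal C$ and $V$ is a maximizer,

$$0\ge J(V^+)-J(V)\ge\int(V^+-V)\,p=\epsilon\int p\log\frac p{q_1}.$$

A relative entropy is positive unless the two densities agree, so $q_1=p$. Thus $q$ has marginals $p$ and $\varphi$. Its relative entropy with respect to $p(y)\varphi(z)$ is $\big(J(V)-\iint h(y-z)q\big)/\epsilon$, which is nonnegative. Therefore

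$$\sqrt NW\le\iint h(y-z)\,q(y,z)\,dy\,dz\le J(V).$$

*Step 3: letting $\epsilon$ tend to zero.* For $\eta>0$, restrict the integral in $V^\sharp(z)$ to $\|y-z\|_*\le\eta$. This gives

$$V^\sharp(z)\ge V(z)-2\sqrt v\,\eta+\epsilon\log\int_{\|y-z\|_*\le\eta}p(y)\,dy.$$

The prior gives positive mass to some bounded set. So the logarithm is at least $-C_\eta(1+\|z\|_*^2)$, with $C_\eta$ independent of $\epsilon$. It follows that

$$\sqrt NW\le M+2\sqrt v\,\eta+\epsilon C_\eta(1+n).$$

Let $\epsilon\to0$ and then $\eta\to0$ to obtain $\sqrt NW\le M$. If $V^*\in\mathcal C_0$ attains $M$, then $U^*=\{V^*\le0\}$ satisfies part 1 by Proposition 1.

For part 2, put $y=\sqrt N\hat\mu$ and $z=\sqrt N\hat\zeta$. The subgradient inequality gives $(y-z)^{\mathsf T}\hat x^R\ge V^*(y)-V^*(z)$. The right side has mean $\sqrt NW$ under every coupling. Under an optimal coupling, every feasible portfolio earns at most $h(\hat\mu-\hat\zeta)$, which has mean $W$. □

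If $\nu$ is concentrated at one point $\mu$, then Jensen's inequality gives $W=h(\mu)$ and the loss is zero. This is the situation studied by Cornuéjols, Elçi and Köppe. In general, $\int h\,d\nu-W$ is the exact average loss that remains when $\mu$ is unknown.

### 3.2. A single convex program for sampled data

Suppose that we have estimates $\hat\mu^1,\dots,\hat\mu^T$. Put $y^t=\sqrt N\hat\mu^t$, and let $y^{T+1},\dots,y^{2T}$ be simulated values of $\zeta$. By (4), the sample version of (5) maximizes $\sum_{t=1}^T[V_U(y^t)-V_U(y^{T+t})]$ over all uncertainty sets.

**Proposition 3.** *The sample version of (5) has the same value as the convex program*

$$\begin{aligned}
\underset{c,\,x}{\text{maximize}}\quad&\sum_{t=1}^T(c_t-c_{T+t})\\
\text{subject to}\quad&c_j\ge c_t+(y^j-y^t)^{\mathsf T}x^t,\qquad 1\le j,t\le2T,\\
&x^t\in\mathcal X,\qquad 1\le t\le2T.
\end{aligned}\tag{7}$$

*An optimal solution yields the optimal set $U=\{u:(u-y^t)^{\mathsf T}x^t\le-c_t\text{ for all }t\}$.*

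In the long-only model, (7) is a second-order cone program of polynomial size. The true expected returns do not appear in it.

## 4. The class of convex uncertainty sets

We now pass from averages over a prior to statements that hold for every $\mu$.

**Lemma 1.** *Let $b$ be a real function on a set $I$ of pairs $(\mu,N)$. Suppose that for every finitely supported probability $\omega$ on $I$, some uncertainty set satisfies $\int(G_U-b)\,d\omega\ge0$. Then one uncertainty set satisfies $G_U\ge b$ on all of $I$.*

*Proof.* The set $\mathcal C_0$ is compact and convex, and each map $V\mapsto G_V(\mu,N)$ is continuous and linear. For finite $F\subseteq I$, the vectors $(G_V-b)|_F$ with $V\in\mathcal C_0$ therefore form a compact convex subset of $\mathbb R^F$. If this set missed the nonnegative orthant, a separating hyperplane would give an $\omega$ that violates the hypothesis.

So the closed sets $\{V\in\mathcal C_0:G_V(\mu,N)\ge b(\mu,N)\}$ have the finite intersection property. By compactness they have a common element, and Proposition 1 applies. □

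Let $S$ be a set that is likely to contain $\zeta$. Then

$$\underline h_S(\hat\mu):=\inf\{h(\mu'):\mu'\in\hat\mu-S/\sqrt N\}$$

is a lower confidence bound on the true return. If $S$ is not convex, this bound shows that a good portfolio exists but does not produce one. Solving (2) with $S$ amounts to replacing $S$ by its convex hull, which can be much larger. Nevertheless, a different convex set turns the bound into a portfolio, with no additional data.

**Theorem 2.** *For every $\mathcal X$ and every stable function $V$, there is an uncertainty set $U$ with $G_U(\mu,N)\ge G_V(\mu,N)$ for all $\mu$ and $N$. In particular, for every Borel set $S$ with $\mathbb P(\zeta\in S)\ge1/2$, there is an uncertainty set $U$ with*

$$G_U(\mu,N)\ge\mathbb E\,\underline h_S(\hat\mu)-0.4\sqrt{v/N}\qquad\text{for all }\mu\text{ and }N.$$

*Proof.* Since $\sqrt N\,G_V(\mu,N)=G_V(\sqrt N\mu,1)$, it is enough to treat $N=1$. The first claim then follows from Theorem 1 and Lemma 1 with $b=G_V$.

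For the second claim, let $V(y)=\inf_{u\in S}h(y-u)$. By subadditivity of $h$, either $V\equiv-\infty$ and there is nothing to prove, or $V$ is stable. In the latter case,

$$\mathbb E\,\underline h_S(\hat\mu)=G_V(\mu,N)+\mathbb EV(\zeta)/\sqrt N.$$

Finally, $V(\zeta)\le\sqrt v\inf_{u\in S}\|\zeta-u\|_*$, so (G2) gives $\mathbb EV(\zeta)\le0.4\sqrt v$. □

With two assets, the first claim follows from the classical improvement of a rule by a monotone one (Karlin and Rubin 1956).

When the aim is only to compete with finitely many given sets, there is an explicit construction.

**Proposition 4.** *Given uncertainty sets $U_1,\dots,U_m$, let $V=\max_j\,[V_{U_j}-\mathbb EV_{U_j}(\zeta)]$ and $U=\{V\le0\}$. Then, for all $\mu$ and $N$,*

$$G_U(\mu,N)\ge\max_jG_{U_j}(\mu,N)-\sqrt{2v\log m/N}.$$

Thus one can choose among $m$ matrices or radii without knowing $\mu$ and without a validation sample. One solves the $m$ robust problems, subtracts from each optimal value its mean under pure noise, and invests in the winner.

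## 5. Competing with arbitrary portfolio rules when short sales are allowed

In Sections 5 and 6 we take $\mathcal X=\mathcal X_{\rm s}$, except in Example 1. Let $x^{\rm mv}=\Sigma^{-1}\mathbf 1/(\mathbf 1^{\mathsf T}\Sigma^{-1}\mathbf 1)$ be the minimum variance portfolio. Assume that its variance $v_0$ is less than $v$, and put $s=\sqrt{v-v_0}$ and $d=n-1$. Choose an $n\times d$ matrix $B$ with $B^{\mathsf T}\mathbf 1=0$ and $B^{\mathsf T}\Sigma B=I$. Then

$$\mathcal X_{\rm s}=\{x^{\rm mv}+sBw:|w|\le1\},\qquad h(y)=y^{\mathsf T}x^{\rm mv}+s|B^{\mathsf T}y|.$$

Write $\theta=B^{\mathsf T}\mu$ and $Z=B^{\mathsf T}\zeta$, so that $Z$ is standard normal. The portfolio with coordinates $w$ earns $s\,\theta^{\mathsf T}w$ in excess of $x^{\rm mv}$. Bars denote such excess returns: $\bar A=A-\mu^{\mathsf T}x^{\rm mv}$ and $\bar G=G-\mu^{\mathsf T}x^{\rm mv}$.

A *rule* is a measurable map $\delta$ from estimates to feasible portfolios with $\delta(\hat\mu+c\mathbf 1)=\delta(\hat\mu)$ for all $c$. Equivalently, it is a function of $B^{\mathsf T}\hat\mu$. Markowitz and robust portfolios have this invariance, because a common shift of the returns does not change the ranking of portfolios. We write $A_\delta(\mu,N)=\mathbb E[\mu^{\mathsf T}\delta(\hat\mu)]$.

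For a nonempty closed convex $K\subseteq\mathbb R^d$, the set $U=\Sigma BK$ has value function $y^{\mathsf T}x^{\rm mv}+s\operatorname{dist}(B^{\mathsf T}y,K)$. If $\mathbb P(Z\in K)\ge1/2$, then (G2) gives

$$\bar G_U(\mu,N)\ge\frac s{\sqrt N}\Big(\mathbb E\operatorname{dist}(\sqrt N\theta+Z,K)-0.4\Big).\tag{8}$$

### 5.1. An explicit set for a given prior

Fix a prior $\nu$ and a sample size $N_1$, and let

$$f(z)=\int\exp\big(\sqrt{N_1}\,\theta^{\mathsf T}z-N_1|\theta|^2/2\big)\,d\nu,\qquad K=\{z:f(z)\le2\}.\tag{9}$$

The function $f$ is the Bayes factor of $\nu$ against the hypothesis that all assets have the same expected return. So $K$ consists of the errors that do not resemble a signal from the prior. The convexity of such acceptance regions is classical (Birnbaum 1955).

**Theorem 3.** *Let $\mathcal X=\mathcal X_{\rm s}$ and $0<N_0<N_1<N$. Let $U=\Sigma BK$ with $K$ given by (9). For every rule $\delta$,*

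$$\int\bar G_U(\mu,N)\,d\nu\ \ge\ \Big(1-\sqrt{N_1/N}\Big)\int\bar A_\delta(\mu,N_0)\,d\nu-\frac{1.2\,s}{\sqrt{N_1-N_0}}.$$

*Proof.* The function $f$ is smooth and convex, and $\mathbb Ef(Z)=1$. So $K$ is closed and convex, and $\mathbb P(Z\in K)\ge1/2$ by Markov's inequality. Put $Y=\sqrt{N_1}\,\theta+Z$. By Bayes' formula, the posterior mean of $\theta$ given $Y=y$ is

$$m(y)=\frac{\nabla f(y)}{\sqrt{N_1}\,f(y)}.$$

*Step 1: the robust model captures what can be earned outside $K$.* If $y\notin K$ and $z\in K$, then $\nabla f(y)^{\mathsf T}(y-z)\ge f(y)-f(z)>0$. Hence the unit vector $u(y)=m(y)/|m(y)|$ is well defined, and for every vector $a$,

$$\operatorname{dist}(y+a,K)\ge\inf_{z\in K}u(y)^{\mathsf T}(y+a-z)\ge u(y)^{\mathsf T}a.$$

On the event $Y\notin K$, apply this with $y=Y$ and $a=(\sqrt N-\sqrt{N_1})\theta$, so that $y+a=\sqrt N\theta+Z$. On the event $Y\in K$, bound the distance below by zero.

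For fixed $\mu$, let $\ell(\mu)=\mathbb E[\theta^{\mathsf T}u(Y);\,Y\notin K]$. By (8), for every $\mu$ and every $N>N_1$,

$$\frac{\bar G_U(\mu,N)}s\ge\Big(1-\sqrt{N_1/N}\Big)\ell(\mu)-\frac{0.4}{\sqrt N}.\tag{10}$$

In the rest of the proof, expectations include $\mu\sim\nu$. Conditioning on $Y$ gives $\int\ell\,d\nu=\mathbb E[|m(Y)|;\,Y\notin K]$.

*Step 2: little can be earned inside $K$.* Put $\Delta=N_1-N_0$ and split the sample. With independent standard normal vectors $Z_0$ and $Z'$, write

$$Y_0=\sqrt{N_0}\,\theta+Z_0,\qquad Y'=\sqrt\Delta\,\theta+Z',\qquad Y=\frac{\sqrt{N_0}\,Y_0+\sqrt\Delta\,Y'}{\sqrt{N_1}}.$$

Let $\mathbb P_0$ be the distribution of $(Y_0,Y')$ when $\theta=0$. Given $\theta$, the density of $(Y_0,Y')$ with respect to $\mathbb P_0$ is $\exp(\sqrt{N_1}\theta^{\mathsf T}Y-N_1|\theta|^2/2)$. Therefore $\mathbb E[\theta\mid Y_0,Y']=m(Y)$, and the unconditional density of $(Y_0,Y')$ with respect to $\mathbb P_0$ is $f(Y)$.

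Let $w=w(Y_0)$ be the coordinates of the portfolio chosen by $\delta$. Since $|w|\le1$,

$$\mathbb E[\theta^{\mathsf T}w;\,Y\notin K]=\mathbb E[m(Y)^{\mathsf T}w;\,Y\notin K]\le\int\ell\,d\nu.$$

On the event $Y\in K$, the density $f(Y)$ is at most 2. Hence

$$\sqrt\Delta\;\mathbb E[\theta^{\mathsf T}w;\,Y\in K]=\mathbb E[w^{\mathsf T}Y'-w^{\mathsf T}Z';\,Y\in K]\le2\,\mathbb E_0(w^{\mathsf T}Y')_++\mathbb E(-w^{\mathsf T}Z')_+.$$

Given $w$, each variable in parentheses is centered normal with variance at most 1 under the indicated measure. So the right side is at most $3/\sqrt{2\pi}<1.2$. Adding the two bounds gives

$$\int\ell\,d\nu\ge\frac1s\int\bar A_\delta(\mu,N_0)\,d\nu-\frac{1.2}{\sqrt\Delta}.\tag{11}$$

Finally, with $\rho=\sqrt{N_1/N}$, we have $1/\sqrt N\le\rho/\sqrt\Delta$. Thus

$$(1-\rho)\frac{1.2}{\sqrt\Delta}+\frac{0.4}{\sqrt N}\le\frac{1.2}{\sqrt\Delta}.\tag{12}$$

The theorem follows from (10)–(12). □

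For a prior with finitely many scenarios, $K$ is defined by one log-sum-exp inequality, and the robust portfolio is found by projecting onto it. If $\theta$ is centered normal with positive definite covariance $\Omega$, then $K$ is an ellipsoid with matrix proportional to $I+(N_1\Omega)^{-1}$.

### 5.2. One set for all expected returns

**Theorem 4.** *Let $\mathcal X=\mathcal X_{\rm s}$ and $0<N_0<N_1$. For every rule $\delta$, there is an uncertainty set $U$ such that, for all $\mu\in\mathbb R^n$ and all $N>N_1$,*

$$\bar A_U(\mu,N)\ \ge\ \bar G_U(\mu,N)\ \ge\ \Big(1-\sqrt{N_1/N}\Big)\bar A_\delta(\mu,N_0)-\frac{1.2\,s}{\sqrt{N_1-N_0}}.$$

*Proof.* The first inequality is Proposition 2. For the second, we verify the hypothesis of Lemma 1. Let $\omega$ give weights $\omega_j$ to finitely many pairs $(\mu^j,N^j)$ with $N^j>N_1$, and put $\rho_j=\sqrt{N_1/N^j}$.

Let $\nu$ give $\mu^j$ a weight proportional to $\omega_j(1-\rho_j)$, and take the set $U$ of Theorem 3 for this prior. By (10) and (11),

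$$\sum_j\omega_j\frac{\bar G_U(\mu^j,N^j)}s\ge\sum_j\omega_j\Big[(1-\rho_j)\Big(\frac{\bar A_\delta(\mu^j,N_0)}s-\frac{1.2}{\sqrt\Delta}\Big)-\frac{0.4}{\sqrt{N^j}}\Big].$$

Inequality (12) completes the verification. □

As $N_1$ decreases to $N_0$, the factor in Theorem 4 tends to $1-\sqrt{N_0/N}$. For the guaranteed return, no larger factor is possible with a remainder independent of $n$.

**Proposition 5.** *Let $\mathcal X=\mathcal X_{\rm s}$. Fix $N>N_0$, $c>1-\sqrt{N_0/N}$ and $C>0$. For all large $n$, there is a rule $\delta$ such that no uncertainty set satisfies $\bar G_U(\mu,N)\ge c\,\bar A_\delta(\mu,N_0)-Cs$ for all $\mu$.*

Theorem 4 does not extend to the long-only model in general.

**Example 1.** Let $k$ be even and large, and arrange $n=2k$ assets in $k$ pairs. The two assets of pair $j$ have returns

$$a\sigma_j+\xi_j\pm\eta(b\sigma_j+\xi'_j),$$

where all $\xi_j,\xi'_j$ are independent standard normal variables. The signs $\sigma_1,\sigma_3,\dots$ are independent and uniform, and $\sigma_{2i}=-\sigma_{2i-1}$. Take the long-only model with $v=2/k$ and $a=100/\sqrt k$. Then $x^{\rm mv}$ has equal weights and expected return zero, and $s=a/100$.

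If $b$ is a large constant, one observation of the spreads within the pairs reveals each sign with high probability. Consider the rule that picks the apparently better of pairs $2i-1$ and $2i$ for each $i$ and weights the chosen assets equally. It is feasible and earns at least $0.9a$ with $N_0=1$. The conclusion of Theorem 4, with $N_1=2$, would give $G_U(\mu,8)\ge0.43a$.

Let $\tilde\mu$ be the mean vector with $b$ replaced by zero. Because portfolios are long-only, $h(\mu-\tilde\mu)\le\eta b$. Stability and Proposition 2 give $G_U(\mu,N)\le A_U(\tilde\mu,N)+\eta b$.

Under $\tilde\mu$, the posterior mean of $\sigma_j$ is the hyperbolic tangent of a variable distributed as $\gamma\sigma_j+\mathrm{Normal}(0,\gamma)$, where $\gamma=2Na^2$. Its second moment is at most $2\gamma$ when $\gamma\le1$. The vector of total weights of the pairs has squared norm at most $v$. By the Cauchy–Schwarz inequality, the average of $A_U(\tilde\mu,N)$ is at most $a\sqrt{2\gamma kv}=2a\sqrt\gamma$.

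Taking $\eta b=o(a)$, every uncertainty set has average guaranteed return $o(a)$ whenever $N=o(n)$.

## 6. Using an ellipsoid as uncertainty set

We write $A_\Xi$ and $G_\Xi$ when $U$ is the centered ellipsoid with positive definite matrix $\Xi$.

**Theorem 5.** *Let $\mathcal X=\mathcal X_{\rm s}$ and $n\ge3$.*

1. *There is an absolute constant $C$ such that, for every uncertainty set $U$, some matrix $\Xi$ satisfies*
$$G_\Xi\Big(\mu,\ C\frac n{\log n}N\Big)\ge G_U(\mu,N)-\frac{3s}{\sqrt N}\qquad\text{for all }\mu\text{ and }N.$$
2. *Let $0<\epsilon<1$, and let $n$ be sufficiently large in terms of $\epsilon$. There are a prior $\nu$, under which the true excess return always equals $s$, and a polyhedral set $U$ such that*
$$\int\bar G_U(\mu,N)\,d\nu\ge(1-\epsilon)s\qquad\text{for }N\ge4\epsilon^{-2}\log n,$$
*whereas every matrix $\Xi$ satisfies*
$$\int\bar A_\Xi(\mu,N)\,d\nu\le\epsilon s\qquad\text{for }N\le\epsilon^4(n-1)/324.$$

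Part 2 shows that the order $n/\log n$ in part 1 is optimal. It bounds the actual return, and $\Xi$ may depend on both $\nu$ and $N$. It also covers long-only instances whose sign constraints are redundant, such as $\Sigma=I$ with $1/n<v\le1/(n-1)$. The prior is the sparse one that separates linear from nonlinear estimators in statistics (Donoho and Johnstone 1994). The additional difficulty here is that the robust portfolio is not linear in $\hat\mu$.

*Proof of part 1.* Stability implies that $V_U(y)=y^{\mathsf T}x^{\rm mv}+s\,\psi(B^{\mathsf T}y)$ for a 1-Lipschitz function $\psi$. The function $\phi(a)=\mathbb E\psi(a+Z)-\mathbb E\psi(Z)$ is also 1-Lipschitz, and $\bar G_U(\mu,N)=s\,\phi(\sqrt N\theta)/\sqrt N$.

Let $k=\lceil\sqrt d\rceil$ and $r=\sqrt{\log k}$. Suppose that $a^1,\dots,a^k$ are orthogonal vectors of norm at most $r$, and put

$$g(z)=\frac1k\sum_j\exp\big((a^j)^{\mathsf T}z-|a^j|^2/2\big).$$

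The $k$ terms of $g(Z)$ are independent, so $\operatorname{Var}g(Z)\le(e^{r^2}-1)/k<1$. By (G1),

$$\frac1k\sum_j\phi(a^j)=\operatorname{Cov}(\psi(Z),g(Z))<1.$$

Hence a maximal orthogonal family of vectors with $|a|\le r$ and $\phi(a)>1$ has fewer than $k$ members. Let $P$ be the projection onto its span. By maximality, $\phi(a)\le1$ whenever $Pa=0$ and $|a|\le r$. So $\phi\le2$ on the ellipsoid

$$E=\{a:|Pa|^2+|(I-P)a|^2/r^2\le1\},$$

and $\phi\le2+\operatorname{dist}(\cdot,E)$ everywhere.

Put $L=2(k+d/r^2)$ and $K=\sqrt L\,E$. Markov's inequality gives $\mathbb P(Z\in K)\ge1/2$. By (8) and Jensen's inequality, the set $U_0=\Sigma BK$ satisfies

$$\bar G_{U_0}(\mu,LN)\ge\frac s{\sqrt{LN}}\big(\operatorname{dist}(\sqrt{LN}\theta,K)-0.4\big)\ge\frac s{\sqrt N}\big(\phi(\sqrt N\theta)-2.4\big).$$

The support function of $U_0$ is $\sqrt{x^{\mathsf T}\Xi_0x}$ for a positive semidefinite matrix $\Xi_0$. Replacing $\Xi_0$ by $\Xi=\Xi_0+\eta\Sigma$ lowers the value function by an amount between $0$ and $\sqrt{\eta v}$. Choose $\eta>0$ with $\sqrt{\eta v}\le0.6s$. Since $L=O(n/\log n)$ and $G_\Xi$ is nondecreasing in the sample size, part 1 follows.

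*Proof of part 2.* Let $\mu=\Sigma B\theta$, with $\theta$ uniform on the $d$ coordinate vectors. Then $|\theta|=1$ and $\mathbb E\,\theta\theta^{\mathsf T}=I/d$.

The box $K=[-r,r]^d$ with $r=\sqrt{2\log(2d)}$ satisfies $\mathbb P(Z\in K)\ge1/2$. For $U=\Sigma BK$, inequality (8) and Jensen's inequality give $\bar G_U\ge s\big(1-(r+0.4)/\sqrt N\big)$. For large $n$ we have $r+0.4\le2\sqrt{\log n}$, which proves the first claim.

Now fix $\Xi$ and $N\le\epsilon^4d/324$. Put

$$y=\sqrt N\theta+Z,\qquad H=B^{\mathsf T}\Xi B,\qquad a=-H^{-1}B^{\mathsf T}\Xi x^{\rm mv}/s.$$

The robust portfolio $x=x^{\rm mv}+sBw$ maximizes $y^{\mathsf T}w-\sqrt{x^{\mathsf T}\Xi x}/s$ over $|w|\le1$. The optimality conditions read

$$y=\tau H(w-a)+\lambda w,$$

where $\tau=s/\sqrt{x^{\mathsf T}\Xi x}>0$ and $\lambda\ge0$ depend on $y$. Define $D=(\tau H+\lambda I)^{-1}$ and $b(t)=(H+tI)^{-1}Ha$. Then

$$D^{-1}w=y+\tau Ha,\qquad w=Dy+b(\lambda/\tau).\tag{13}$$

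Use an orthonormal eigenbasis of $H$, ordered by increasing eigenvalue. In this basis, $D$ is diagonal with entries $D_1\ge\dots\ge D_d>0$. Let $k=\lceil\epsilon^2d/9\rceil$, let $P$ project onto the first $k$ basis vectors, and let $P'=I-P$.

Let $\mathcal E$ be the event that $|Z|\le2\sqrt d$ and that $Py$ is at distance at least $\sqrt k/2$ from the span of $PHa$. Given $\theta$, the square of this distance is noncentral chi-square with at least $k-1$ degrees of freedom. So $\mathbb P(\mathcal E)\to1$ as $d\to\infty$, uniformly in $\Xi$ and $N$. On $\mathcal E$, the first equation in (13) gives

$$\sqrt k/2\le|PD^{-1}w|\le1/D_k.$$

Thus $D_j\le2/\sqrt k$ for $j\ge k$. Since $|y|\le3\sqrt d$ on $\mathcal E$, the second equation gives $|P'b(\lambda/\tau)|\le M:=1+18/\epsilon$.

On $\mathcal E$, we bound the four terms of

$$\theta^{\mathsf T}w=\theta^{\mathsf T}Pw+\sqrt N\,\theta^{\mathsf T}P'D\theta+\theta^{\mathsf T}P'DZ+\theta^{\mathsf T}P'b(\lambda/\tau).$$

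The first term is at most $|P\theta|$, whose mean is at most $\sqrt{k/d}=\epsilon/3+o(1)$. The second is at most $2\sqrt{N/k}\le\epsilon/3$.

Since the $D_j$ are nonincreasing, summation by parts bounds the third term by

$$\frac2{\sqrt k}\max_l\Big|\sum_{k<j\le l}\theta_jZ_j\Big|.$$

By Doob's $L^2$ inequality, this has mean at most $4/\sqrt k$.

For the fourth term, note that each coordinate of $b(t)$ keeps its sign and shrinks as $t$ increases. Hence, for $t<t'$,

$$|P'b(t)-P'b(t')|^2\le|P'b(t)|^2-|P'b(t')|^2.$$

Divide $[0,M^2]$ into $m=\lceil\sqrt d\rceil$ equal intervals. For each interval, choose one vector $P'b(t)$ whose squared norm lies in it, if there is one. These vectors $b^1,b^2,\dots$ are deterministic, and every $P'b(t)$ of norm at most $M$ is within $M/\sqrt m$ of one of them. So the fourth term is at most

$$\frac M{\sqrt m}+\Big(\sum_i(\theta^{\mathsf T}b^i)^2\Big)^{1/2}.$$

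The mean of this expression is at most $M/\sqrt m+M\sqrt{m/d}=o(1)$.

Outside $\mathcal E$ we use $\theta^{\mathsf T}w\le1$. Altogether, $\mathbb E\,\theta^{\mathsf T}w\le2\epsilon/3+o(1)$, uniformly in $\Xi$ and $N$. □

## 7. Conclusion

When the true expected returns are available for calibration, diagonal matrices suffice. When they are not, the shape of the uncertainty set matters. The best guaranteed return is the value of a transportation problem. With short sales, convex sets compete with every shift-invariant rule at a cost in data that is independent of the number of assets, while estimation-error matrices can cost a further factor of order $n/\log n$.

All our results assume normal errors and a known covariance matrix. We have not found the set that maximizes the prior-averaged actual return at a single sample size, nor the best factor in Theorem 4 for the actual return. The sets in Theorems 2 and 4 come from a compactness argument, and we have not bounded the number of samples that (7) needs to approximate (5).

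## References

Ben-Tal A, Nemirovski A (1999) Robust solutions of uncertain linear programs. *Operations Research Letters* 25(1):1–13.

Bertsimas D, Gupta V, Kallus N (2018) Data-driven robust optimization. *Mathematical Programming* 167(2):235–292.

Birnbaum A (1955) Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Annals of Mathematical Statistics* 26(1):21–36.

Broadie M (1993) Computing efficient frontiers using estimated parameters. *Annals of Operations Research* 45(1):21–58.

Caffarelli LA (2000) Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics* 214(3):547–563.

Celentano M, Montanari A (2022) Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics* 50(1):170–196.

Cornuéjols G, Elçi Ö, Köppe M. Portfolio optimization in the presence of estimation errors on the expected asset returns. Manuscript submitted to *INFORMS Journal on Optimization*.

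Donoho DL, Johnstone IM (1994) Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields* 99:277–303.

Fathi M, Gozlan N, Prod'homme M (2020) A proof of the Caffarelli contraction theorem via entropic regularization. *Calculus of Variations and Partial Differential Equations* 59(3).

Föllmer H, Schied A (2002) Convex measures of risk and trading constraints. *Finance and Stochastics* 6(4):429–447.

Gozlan N, Juillet N (2020) On a mixture of Brenier and Strassen theorems. *Proceedings of the London Mathematical Society* 120(3):434–463.

Gupta V (2019) Near-optimal Bayesian ambiguity sets for distributionally robust optimization. *Management Science* 65(9):4242–4260.

Gupta V, Huang M, Rusmevichientong P (2024) Debiasing in-sample policy performance for small-data, large-scale optimization. *Operations Research* 72(2):848–870.

Karlin S, Rubin H (1956) The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics* 27(2):272–299.

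Lam H (2019) Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization. *Operations Research* 67(4):1090–1105.

Ledoux M (2001) *The Concentration of Measure Phenomenon* (American Mathematical Society).

Markowitz H (1952) Portfolio selection. *Journal of Finance* 7(1):77–91.

Ohnemus J, Fochesato M, Zuliani R, Lygeros J (2025) Loss-aware distributionally robust optimization via trainable optimal transport ambiguity sets. arXiv:2509.12689.

Pathak R, Zhivotovskiy N (2026) Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.

Prékopa A (1973) On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)* 34:335–343.

Scherer B (2007) Can robust portfolio optimisation help to build better portfolios? *Journal of Asset Management* 7(6):374–387.

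Stubbs RA, Vance P (2005) Computing return estimation error matrices for robust optimization. *Axioma Research Paper*.

Tan B, Yang A, Rush C (2026) Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

Van Parys BPG, Mohajerin Esfahani P, Kuhn D (2021) From data to decisions: Distributionally robust optimization is optimal. *Management Science* 67(6):3387–3402.

Zadik I (2026) A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.

## E-Companion

### EC.1. Proof of Proposition 1

The inner infimum in (3) is upper semicontinuous in $x$, so the maximum is attained. The function $V_U$ is a maximum of affine functions with slopes in $\mathcal X$. It is therefore convex and stable, and each maximizer is a subgradient. A finite convex function is differentiable almost everywhere, which gives almost sure uniqueness.

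Conversely, let $V$ be convex and stable, and let $U=\{V\le0\}$. Since $\mathcal X$ is compact and convex, the minimax theorem gives

$$V_U(y)=\inf_{u\in U}h(y-u)\ge\inf_{u\in U}[V(y)-V(u)]\ge V(y).$$

The point $u=y-V(y)\mathbf 1$ lies in $U$ and gives equality. □

### EC.2. Proof of Proposition 2

1. For fixed $\zeta$, the function $\lambda\mapsto V_U(\lambda\mu+\zeta)$ is convex. By Proposition 1, the return $\mu^{\mathsf T}\hat x^R$ at sample size $\lambda^2$ is a subgradient of this function at $\lambda$. So this return is nondecreasing in $\lambda$, and its integral over $[0,\sqrt N]$ is $V_U(\sqrt N\mu+\zeta)-V_U(\zeta)$. Take expectations and substitute $\lambda=\rho\sqrt N$.

2. By Proposition 1, $V_{U'}=V_U-\mathbb EV_U(\zeta)-\beta$, so the portfolios agree almost surely. By (G1), $\mathbb P(\zeta\notin U')\le e^{-\beta^2/(2v)}=\alpha$. If $\zeta\in U'$, the choice $u=\zeta$ in (2) gives the first inequality. The variable $V_{U'}(\sqrt N\hat\mu)$ has mean $\sqrt NG_U-\beta$. By (G1), it falls more than $\beta$ below its mean with probability at most $\alpha$.

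3. We have $V_U(\zeta)\le\sqrt v\inf_{u\in U}\|\zeta-u\|_*$. Apply (G2) and (4). □

### EC.3. Proof of Proposition 3

Given $U$, let $c_t=V_U(y^t)$ and let $x^t$ be a maximizer in (3) at $y^t$. By Proposition 1, this solution is feasible for (7), and it has the same objective value.

Conversely, given a feasible solution, the function $V(y)=\max_t[c_t+(y-y^t)^{\mathsf T}x^t]$ is convex and stable. The constraints imply $V(y^t)=c_t$. The stated polyhedron is $\{V\le0\}$, whose value function is $V$. □

### EC.4. Proof of Proposition 4

The function $V$ is convex and stable, so $V_U=V$. For each $j$, we have $\mathbb EV(\sqrt N\mu+\zeta)\ge\sqrt N\,G_{U_j}(\mu,N)$. By Jensen's inequality and (G1),

$$e^{t\,\mathbb EV(\zeta)}\le m\,e^{vt^2/2}\quad\text{for all }t>0.$$

Optimizing over $t$ gives $\mathbb EV(\zeta)\le\sqrt{2v\log m}$. Now use (4). □

### EC.5. Proof of Proposition 5

Fix a small $\eta>0$ and put $R=\sqrt{2(1+\eta)\log d/N_0}$. Let $\mu^i=\Sigma B\theta^i$, where $\theta^i$ is $R$ times the $i$th coordinate vector. Let $\delta$ choose as $w$ the coordinate vector of the largest entry of $B^{\mathsf T}\hat\mu$. This is the correct coordinate with probability tending to one, so $\bar A_\delta(\mu^i,N_0)=(1-o(1))sR$.

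Consider any uncertainty set and any sample size $t\le N_0(1-\eta)/(1+\eta)$. The coordinates $w$ of the robust portfolio are almost surely a function of $y=\sqrt t\,B^{\mathsf T}\hat\mu$. The likelihood ratio of $\theta^i$ against $\theta=0$ is

$$L_i=\exp(\sqrt t\,Ry_i-tR^2/2).$$

Under $\theta^i$, the variable $\log L_i$ is normal with mean at most $(1-\eta)\log d$ and variance at most $2\log d$. Therefore

$$\mathbb P_i(w_i>\eta)\le\mathbb P_i(L_i>d^{1-\eta/2})+d^{1-\eta/2}\,\mathbb P_0(w_i>\eta)=o(1)+d^{1-\eta/2}\,\mathbb P_0(w_i>\eta).$$

At most $\eta^{-2}$ coordinates of $w$ exceed $\eta$. So the average of the right side over $i$ tends to zero, uniformly in $U$ and $t$. The average of $\bar A_U(\mu^i,t)$ is thus at most $(\eta+o(1))sR$ for these sample sizes, and it is at most $sR$ for all others. By Proposition 2,

$$\frac1d\sum_i\bar G_U(\mu^i,N)\le\Bigg(1-\sqrt{\frac{(1-\eta)N_0}{(1+\eta)N}}+\eta+o(1)\Bigg)sR.$$

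For small $\eta$, the limit of the coefficient is less than $c$. Since $R\to\infty$, the term $Cs$ cannot make up the difference. □
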